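# The High Dimension, Low Sample Size Geometric Representation Follows from Pythagoras' Theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ahn et al. (2007) showed that, when the population eigenvalues are diffuse, the scaled dual sample covariance matrix tends to the identity as the dimension grows. We prove this with one application of Pythagoras' theorem, without separating diagonal from off-diagonal entries. The original proof also asserts almost sure convergence, but establishes only convergence in probability. We obtain the almost sure statement by summation by parts, with no further moment or eigenvalue condition, when the standardized principal component scores form a single sequence. An example shows that it can fail otherwise. The same argument covers non-independent samples.

*Some key words:* Almost sure convergence; Frobenius norm; High dimension, low sample size; Sample covariance matrix; Summation by parts.

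## 1. INTRODUCTION

A few observations on very many variables tend to lie near the vertices of a regular simplex. Hall et al. (2005) found this geometric representation under a mixing condition on the variables. Ahn et al. (2007, Theorem 1) derived it from a condition on the population eigenvalues, by showing that the scaled dual sample covariance matrix converges to the identity.

Jung & Marron (2009) pointed out that the proof of Ahn et al. (2007) relies on independence of the principal component scores, and relaxed this to $\rho$-mixing. They also obtained almost sure convergence for independent scores, assuming bounded eighth moments and a rate in the eigenvalue condition. Yata & Aoshima (2012) replaced mixing by a condition on the variance of the squared length of an observation.

The shortest earlier proof known to us is the original one. It writes the diagonal and the off-diagonal entries as two kinds of weighted sum, computes a variance for each, applies Chebyshev's inequality to each, and reassembles the matrix. The same division into cases appears in later work, such as the sub-Gaussian bounds of Nakayama (2026, Theorem 4.1).

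In §2 we treat the matrix as a single vector. Its deviation from the identity is then a sum of orthogonal terms, and the theorem follows in one line. This is still a second moment argument, and the calculation is familiar for ordinary sample covariance matrices (Ledoit & Wolf, 2004). The saving is that the two cases, their separate variance calculations and the reassembly all disappear. A second short argument supplies the almost sure convergence, and neither part quotes a law of large numbers or a concentration inequality. Section 3 deduces the geometric representation, §4 shows why the hypotheses must be read as we state them, and §5 gives extensions.

## 2. CONVERGENCE OF THE DUAL SAMPLE COVARIANCE MATRIX

Throughout, $n$ is fixed and $d\to\infty$. Dependence on $d$ is usually suppressed.

Let the columns $x_1,\dots,x_n$ of the $d\times n$ matrix $X$ be independent and identically distributed, with mean zero and covariance matrix $\Sigma=V\Lambda V^T$. Here $V$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d>0$. We call the entries $z_{ij}$ of $Z=\Lambda^{-1/2}V^TX$ the scores, and write $Z_i$ for the $i$th row of $Z$. The $n$ scores in a row are independent with mean zero and variance one, so $W_i=Z_i^TZ_i$ has expectation $I_n$.

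The dual sample covariance matrix is $S_D=n^{-1}X^TX$. Put $c_d=n^{-1}\mathrm{tr}(\Sigma)$ and $p_i=\lambda_i/\mathrm{tr}(\Sigma)$. Since $X^TX=Z^T\Lambda Z$,

$$
G_d\equiv c_d^{-1}S_D=\sum_{i=1}^d p_iW_i,\qquad \sum_{i=1}^d p_i=1. \tag{1}
$$

The eigenvalue condition of Ahn et al. (2007) is

$$
\sum_{i=1}^d p_i^2=\frac{\mathrm{tr}(\Sigma^2)}{\mathrm{tr}^2(\Sigma)}\to0. \tag{2}
$$

Their proof takes the scores to be independent and identically distributed, with fourth moments bounded by a constant $M$. We make these assumptions explicit and weaken the first. We use the Frobenius inner product $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and its norm $\|A\|$.

**THEOREM 1.** *Suppose that, for each $d$, the rows of $Z$ are pairwise independent, that $E(z_{ij}^4)\le M$ for all $i$, $j$ and $d$, and that (2) holds.*

(i) *Then $c_d^{-1}S_D\to I_n$ in mean square, and hence in probability.*

(ii) *If, for every $d$, the rows of $Z$ are the first $d$ terms of one sequence $Z_1,Z_2,\dots$, then the convergence is also almost sure.*

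*Proof of* (i). Each of the $n^2$ entries $z_{ij}z_{i\ell}$ of $W_i$ has second moment at most $M$, and so variance at most $M$. The matrices $W_i-I_n$ are centred and pairwise independent, and are therefore orthogonal for the inner product $E\langle\cdot,\cdot\rangle$. By (1) and Pythagoras' theorem,

$$
E\|G_d-I_n\|^2=\sum_{i=1}^d p_i^2\,E\|W_i-I_n\|^2\le n^2M\sum_{i=1}^d p_i^2\to0. \qquad\square \tag{3}
$$

Part (i) contains everything that the original argument establishes. For part (ii), the bound in (3) need not be summable in $d$. We use instead the ordering of the eigenvalues, which makes $G_d$ a convex combination of the ordinary averages $A_k=k^{-1}(W_1+\dots+W_k)$.

*Proof of* (ii). With equal weights, (3) reads $E\|A_k-I_n\|^2\le n^2M/k$. Thus $\sum_m\|A_{m^2}-I_n\|^2$ has finite expectation, and $A_{m^2}\to I_n$ almost surely. Each $W_i$ is nonnegative definite, so for $m^2\le k\le(m+1)^2$ we have, in the nonnegative definite ordering,

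$$
\frac{m^2}{(m+1)^2}A_{m^2}\le A_k\le\frac{(m+1)^2}{m^2}A_{(m+1)^2}.
$$

Hence $A_k\to I_n$ almost surely.

Set $p_{d+1}=0$ and $q_k=k(p_k-p_{k+1})\ge0$. Summation by parts in (1) gives

$$
G_d=\sum_{k=1}^d q_kA_k,\qquad \sum_{k=1}^d q_k=1. \tag{4}
$$

For fixed $k$, (2) gives $q_k\le kp_1\to0$. Therefore, for every $K$,

$$
\limsup_{d\to\infty}\|G_d-I_n\|\le\sup_{k>K}\|A_k-I_n\|,
$$

and the right-hand side tends to zero almost surely as $K\to\infty$. $\square$

In both parts the eigenvalues and eigenvectors may change with $d$ in any way consistent with (2). The proofs also allow zero eigenvalues, if $X=V\Lambda^{1/2}Z$ is taken as the model.

The devices in part (ii) are classical. Passing to squares is Rajchman's method (Chung, 2001, §5.1), and interpolation by positivity is used by Etemadi (1981). The last step is the proof of Toeplitz's lemma; see Etemadi (2006) for the passage from ordinary averages to averages with monotone weights. We have not seen (4) applied to the dual covariance matrix. For a single sequence of scores, the setting of Jung & Marron (2009, §4.4), it removes both the eighth moments and the rate condition from their Theorem 1(2).

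## 3. SAMPLE EIGENVALUES AND THE GEOMETRIC REPRESENTATION

Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of $S_D$, which include all nonzero eigenvalues of the sample covariance matrix $n^{-1}XX^T$. Since $G_d$ is symmetric,

$$
\sum_{j=1}^n(\hat\lambda_j/c_d-1)^2=\|G_d-I_n\|^2 .
$$

Thus (3) is already a bound on the sample eigenvalues.

For $k\ne\ell$, let $u$ be the difference of the $k$th and $\ell$th coordinate vectors of $\mathbb R^n$. Then $u^Tu=2$ and $Xu=x_k-x_\ell$, so

$$
\left|\frac{\|x_k-x_\ell\|^2}{\mathrm{tr}(\Sigma)}-2\right|=|u^T(G_d-I_n)u|\le2\|G_d-I_n\|.
$$

After division by $\{\mathrm{tr}(\Sigma)\}^{1/2}$, all pairwise distances therefore tend to $\sqrt2$. This is the regular simplex representation. It holds in probability under part (i) and almost surely under part (ii).

## 4. A POPULATION MODEL WITH HARMONIC EIGENVALUES

### 4.1. *The setting*

This section shows that the qualifications made explicit in Theorem 1 cannot simply be omitted. Take $\Sigma$ diagonal with $\lambda_i$ proportional to $1/i$, and write $h_d=\sum_{i\le d}i^{-1}\sim\log d$. Then $p_i=1/(ih_d)$ and $\sum_i p_i^2\le2/h_d^2$. The eigenvalues are distinct and satisfy (2).

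### 4.2. *The assumptions on the scores*

Uncorrelated scores are not enough, as an example of J. Kent shows (Jung & Marron, 2009, Example 3.1). Let $\lambda_i=1/i$ and $z_{ij}=\xi_jg_{ij}$, where all factors are independent, the $g_{ij}$ are standard normal, and $\xi_j^2$ equals $1/2$ or $3/2$ with equal probabilities. All fourth moments are bounded. By Theorem 1 applied to the $g_{ij}$, the $(1,1)$ entry of $G_d$ tends in probability to $\xi_1^2\ne1$.

When the law of the scores may vary with $d$, the moment bound must concern the scores rather than the raw variables. Let $\lambda_i=1/(id)$. Let the scores be independent, equal to $\pm d$ with probability $1/(2d^2)$ each, and zero otherwise. The entries of $X$ satisfy $E(x_{ij}^4)=i^{-2}\le1$, and yet $\mathrm{pr}(G_d=0)\ge1-n/d$.

### 4.3. *The mode of convergence*

Let $\lambda_i=1/i$, and let the data be Gaussian and drawn independently for each $d$. The $(1,1)$ entry of $G_d$ is at least $z_{11}^2/h_d$. With $\phi$ the standard normal density,

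$$
\mathrm{pr}(z_{11}^2>3h_d/2)\ge\phi\{(3h_d/2)^{1/2}+1\}=d^{-3/4+o(1)}.
$$

These events are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, with probability one the entry exceeds $3/2$ for infinitely many $d$. Almost sure convergence thus needs some link between the datasets of different dimensions, such as that in part (ii).

## 5. DISCUSSION

### 5.1. *Dependence between observations*

Independence of the observations was used only to obtain $E(W_i)=I_n$. Suppose instead that each row of $Z$ has mean zero and a fixed covariance matrix $B=(b_{k\ell})$, the other assumptions being unchanged. Both proofs apply with $B$ in place of $I_n$. Hence $G_d\to B$ and

$$
\|x_k-x_\ell\|^2/\mathrm{tr}(\Sigma)\to b_{kk}+b_{\ell\ell}-2b_{k\ell}.
$$

Ahn et al. (2007, §5.1) reach this limit for Gaussian data by a separate calculation.

### 5.2. *Identically distributed scores*

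Suppose that the scores are independent with a common law, not depending on $d$, of mean zero and variance one. Fourth moments are then unnecessary. Kolmogorov's strong law states that averages of independent and identically distributed integrable variables converge almost surely to their mean. For a single sequence of rows it gives $A_k\to I_n$, and (4) then gives $G_d\to I_n$ almost surely under (2). The law of $G_d$ does not depend on how datasets of different dimensions are linked, so convergence in probability holds however they are linked.
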